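# Repairing Storage Nodes That Can Replace Any Lost Helper: Minimum Storage for Linear Exact Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerami et al. proposed adding small *repairing storage nodes*, used only for repair, to a distributed storage system. In a packet erasure network it is not known in advance whose messages will arrive. We ask how small these nodes can be if each must be able to replace any other helper. We consider exact repair at the minimum storage point, with $n$ complete nodes, any $k$ of which hold the file, and $h$ repairing storage nodes. Any $d+h$ of the $n-1+h$ repair messages must regenerate a failed complete node at the cut-set bandwidth.

For all $2\le k\le d<n$ and $h\ge1$, we determine the minimum storage among linear codes, with field size and number of packets unrestricted. It is always smaller than a complete node, and it equals the storage needed when the repairing storage nodes are guaranteed to be heard. The lower bound is deduced from recent converses for regenerating codes. The main contribution is the matching construction, which is not explicit. The same value is optimal among nonlinear codes when $d=k$, $k\le4$ or $h\ge k-1$.

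## I. Introduction

A distributed storage system keeps a file on $n$ nodes so that any $k$ of them can rebuild it. When a node fails, helpers send messages to its replacement. Using more helpers lowers the repair-bandwidth. In a wireless network, however, it also gives more links the chance to fail. If a code needs all $n-1$ survivors, one lost message stops the repair.

Gerami, Xiao, Li, Fischione and Lin [1] study two uses of additional helpers. The first is to lower the bandwidth by adding *repairing storage nodes*. These nodes are never contacted by data collectors, so they can be smaller than the ordinary, *complete* nodes. The second is to raise the probability of successful repair by letting more helpers transmit than the code needs.

The two uses are treated separately in [1], and they seem to conflict. A small node is designed to supply exactly what the other helpers leave out. A redundant helper must supply whatever the network happens to erase. This leads to our question: *how much must a repairing storage node store if its message is to be interchangeable with every other repair message?*

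We answer this for linear exact repair at the minimum storage point, whenever each repair involves at least $k$ complete nodes. Interchangeability turns out to cost no storage. For example, there is a $(10,5)$ minimum storage regenerating (MSR) code with nine helpers, together with a spare node of $4/11$ of the node size, such that any nine of the ten messages repair a failure. No linear code has a smaller spare.

Section II reviews earlier work. Section III formulates the problem and gives the minimum storage. Section IV applies the result to finite packet transmissions, and Section V concludes. The construction is in the Appendix.

## II. Background

We use the notation of [1], [2]. An $(n,k,d)$ regenerating code stores a file of size $M$ on nodes of size $\alpha$, and each of $d$ helpers sends $\beta$ packets. MSR codes have $M=k\alpha$ and $\alpha=(d-k+1)\beta$. Minimum bandwidth regenerating (MBR) codes have $\alpha=d\beta$.

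For functional repair with one repairing storage node, reference [1] gives the storage $\alpha'=\beta$ at the MSR point and $\alpha'=k\beta$ at the MBR point. Reference [4] makes the product-matrix codes of [3] resistant to lost and corrupted messages, using complete nodes as the extra helpers.

One could also take a complete node and delete what it never sends. Reference [5] shows that this saves little. In a linear MSR code with $s$ parity nodes, in which all survivors help, the messages of one node span at least $(1-(1-1/s)^{k-1})\alpha$ dimensions.

We need the parameters of the cascade codes of Elyasi and Mohajer [6], which are also attained by the moulin codes of Duursma, Li and Wang [7]. Put $r=d-k$ and

$$\sum_j A_jx^j=\frac{(1+x)^k}{1-rx},\qquad \sum_j B_jx^j=\frac{x(1+x)^{k-1}}{1-rx},\qquad F_j=kA_j-\binom{k}{j+1}.$$

The code of mode $j$ has $(\alpha,\beta,M)=(A_j,B_j,F_j)$. Comparing coefficients gives

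$$A_{j+1}=rA_j+\binom{k}{j+1},\qquad A_j=(r+1)B_j+\binom{k-1}{j},\qquad kB_j\le jA_j. \tag{1}$$

For $0\le j<k$, let $\ell_j$ be the linear form with values $F_j$ at $(A_j,B_j)$ and $F_{j+1}$ at $(A_{j+1},B_{j+1})$. Tian [8, Theorem 1] proves that every linear exact-repair code with $n>d\ge k\ge2$ satisfies

$$M\le \ell_j(\alpha,\beta). \tag{2}$$

For $j=0$ this is the cut-set bound $M\le(kd-\binom k2)\beta$, which holds for all codes. Inequality (2) also holds for all exact-repair codes when $d=k$ [9], $k=3$ [10] or $k=4$ [11]. For $(k+1,k,k)$ codes, [9, Theorem 1] states it as

$$\binom{t+1}{2}M\le(k+1)\binom t2\alpha+\binom{k+1}{2}\beta,\qquad 1\le t\le k. \tag{3}$$

Our construction adds linear functions of the repairing nodes' data to a modified moulin code. The idea of adding functions of one code's data to another is the piggybacking of [12]. To choose these functions we use the following fact. For a family $\mathcal B$ of linear maps, $\mathcal B(Y)$ denotes the span of the images of $Y$.

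**Blow-up theorem** ([13], [14]). *Let $\mathcal B$ be a linear space of maps between two $D$-dimensional spaces over an algebraically closed field $\mathbb F$. Suppose $\dim\mathcal B(Y)\ge\dim Y$ for every subspace $Y$. Then $\mathcal B\otimes\mathbb F^{z\times z}$ contains an invertible map for every $z\ge D$.*

Exterior multiplication, which we use throughout, is a known example where passing to matrix coefficients raises the normalized rank [15].

## III. Interchangeable repairing storage nodes

### A. Problem formulation

Let $2\le k\le d<n$ and $h\ge1$. There are $n$ complete nodes of size $\alpha$, any $k$ of which determine the file. There are also $h$ repairing storage nodes, each holding a function of the file of size $\alpha'$. As in [1], only complete nodes have to be repaired. Each helper sends a message of size $\beta$, and repair is exact. For nonlinear codes, sizes are logarithms of alphabet sizes.

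**Definition 1.** A code is *basic* if every complete node can be repaired by any $d$ other complete nodes together with all $h$ repairing storage nodes. It is *interchangeable* if each message depends only on the helper's content and the index of the failed node, and any $d+h$ of the $n-1+h$ messages repair that node.

Basic codes are the exact-repair version of the model in [1]. Every interchangeable code is basic. Except in Section III-E, we work at the MSR point for $d+h$ helpers:

$$M=k\alpha,\qquad \alpha=s\beta,\qquad s=d+h-k+1=r+h+1. \tag{4}$$

If $n>d+h$, the complete nodes of an interchangeable code therefore form an MSR code by themselves.

To state the answer, consider the strictly increasing sequence

$$\varphi_j=\frac{B_j}{\binom{k-1}{j}}=\sum_{i=1}^{j}r^{i-1}\prod_{l=0}^{i-1}\frac{j-l}{k-j+l},\qquad 0\le j<k. \tag{5}$$

Let $m$ be the largest index with $\varphi_m\le1/h$, and put

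$$a=hB_{m+1}-\binom{k-1}{m+1}>0,\qquad b=\binom{k-1}{m}-hB_m\ge0,$$

$$\rho=\frac{a\binom{k}{m+1}+b\binom{k}{m+2}}{a\binom{k-1}{m}+b\binom{k-1}{m+1}}. \tag{6}$$

The choice of $a,b$ and the identities (1) give

$$h(aB_m+bB_{m+1})=a\binom{k-1}{m}+b\binom{k-1}{m+1},\qquad aA_m+bA_{m+1}=s(aB_m+bB_{m+1}). \tag{7}$$

### B. A lower bound on the storage

**Proposition 1** (Non-achievability for $\alpha'<\rho\beta$). *Every linear basic code satisfying (4) has $\alpha'\ge\rho\beta$. Linearity is not needed if $d=k$, $k\le4$ or $h\ge k-1$.*

*Proof.* Keep only the files for which the repairing storage nodes have one fixed content. Choose the most frequent content, and choose zero if the code is linear. The complete nodes then form an $(n,k,d)$ exact-repair code with file size at least $k\alpha-h\alpha'$.

By (7), there is $\kappa>0$ with $(\alpha,\beta)=\kappa a(A_m,B_m)+\kappa b(A_{m+1},B_{m+1})$. Inequality (2) with $j=m$ gives

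$$h\alpha'\ge k\alpha-\kappa(aF_m+bF_{m+1})=\kappa\left[a\binom{k}{m+1}+b\binom{k}{m+2}\right]=h\rho\beta .$$

If $h\ge k-1$, which includes the case $k=2$, then either $m=0$, or $m=1$ and $b=0$. In both cases the cut-set bound $j=0$ suffices. The other nonlinear cases follow from [9]–[11]. ∎

### C. Minimum storage for the MSR codes

The next proposition is our main result.

**Proposition 2** (Achievability with $\alpha'=\rho\beta$). *For all $2\le k\le d<n$ and $h\ge1$, there is a linear interchangeable code satisfying (4) with $\alpha'=\rho\beta$. It exists over some finite field of any prescribed characteristic, and its number of packets $\alpha$ does not depend on $n$.*

*Proof.* See the Appendix. ∎

**Corollary 1.** *Among linear codes satisfying (4), the minimum of $\alpha'/\beta$ is $\rho$, both for basic and for interchangeable codes. At this minimum, $\alpha'<\alpha$.*

*Proof.* Only the last claim remains. By (6), $\rho$ is a weighted mean of $k/(m+1)$ and $k/(m+2)$. Since $a>0$, (1) gives $A_{m+1}<sB_{m+1}\le s(m+1)A_{m+1}/k$. Hence $\rho\le k/(m+1)<s$. ∎

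Table I lists some values.

**Table I. Minimum storage of a repairing storage node for linear codes**

| $k$ | messages needed, $d+h$ | $h$ | $\alpha'/\beta$ | $\alpha'/\alpha$ |
|---|---|---|---|---|
| 3 | 4 | 1 | 4/3 | 0.667 |
| 5 | 9 | 1 | 20/11 | 0.364 |
| 10 | 13 | 1 | 263/113 | 0.582 |
| 10 | 13 | 2 | 45/17 | 0.662 |
| 10 | 13 | 3 | 53/18 | 0.736 |

For $h=1$, we have $\rho=1$ only when $k=2$. Thus the functional-repair value $\alpha'=\beta$ of [1] does not carry over to exact repair when $k\ge3$. This holds for nonlinear codes too, since fixing the contents of $k-3$ complete nodes reduces the problem to $k=3$.

### D. Nonlinear codes

For large $k$, nonlinear codes cannot improve the leading term of the saving.

**Proposition 3.** *Every basic code satisfying (4), linear or not, has*

$$\frac{\alpha'}{\alpha}\ge1-\frac{s(s-1)}{h(k+s)} .$$

*For fixed $r$ and $h$ and $k\to\infty$, the codes of Proposition 2 have*

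$$\frac{\alpha'}{\alpha}=1-\frac{s(s-1)}{hk}+O(k^{-2}).$$

*Proof.* Take $d+1$ complete nodes. Fix the most frequent joint content of $r$ of them and of the repairing storage nodes. The other $k+1$ form a $(k+1,k,k)$ code with file size at least $(k-r)\alpha-h\alpha'$. Put $x=k/s$ and $t=\lceil x\rceil$. By (3),

$$(k-r)\alpha-h\alpha'\le(k+1)\alpha\,\frac{t(t-1)+x}{t(t+1)}\le(k+1)\alpha\,\frac{x}{x+1}.$$

The second step compares the concave function $x/(x+1)$ with its chord on $[t-1,t]$. Rearranging proves the first claim.

For $j=k/s+\delta$ with $\delta$ bounded, the $i$th product in (5) equals

$$(s-1)^{-i}\left[1+\frac{s^2}{(s-1)k}\left(i\delta-\binom i2\right)+O(i^4/k^2)\right].$$

Since $r<s-1$, summation gives

$$\varphi_j=\frac1h+\frac{s^2}{h^2k}\left(\delta-\frac rh\right)+O(k^{-2}).$$

In particular, $m=k/s+O(1)$. Give $j=m$ and $j=m+1$ weights proportional to $a\binom{k-1}{m}$ and $b\binom{k-1}{m+1}$. By (7), the mean of $\varphi_j$ is $1/h$. The mean of $j+1$ is therefore $k/s+(s-1)/h+O(1/k)$. Since $\rho$ is the mean of $k/(j+1)$, the second claim follows. ∎

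### E. Minimum storage for the MBR codes

At the other extreme point, a known code already answers our question. Here $\alpha=(d+h)\beta$ and $M=(k(d+h)-\binom k2)\beta$. Fixing the contents of the repairing storage nodes and applying the cut-set bound gives $\alpha'\ge k\beta$.

In the product-matrix code [3], $\beta=1$ and the file is a symmetric matrix $\mathbf S$ of order $d+h$ whose lower right block of order $d+h-k$ is zero. Node $i$ stores $\mathbf S\psi_i$ and sends $\psi_f^T\mathbf S\psi_i$ to node $f$. Give the repairing storage nodes vectors whose first $k$ entries are zero, and choose all other entries generically. These nodes then store only $k$ symbols. Since $h\le d+h-k$, any $d+h$ of the vectors are independent, so the code is interchangeable.

## IV. Repair with finite packet transmissions

Following [1], let each helper transmit finitely many random combinations of its $\beta$ packets. Let $P_\beta$ be the probability that its message is decoded, independently across links.

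**Corollary 2.** *For the codes of Proposition 2, the probability of successful repair is at least*

$$\sum_{i=d+h}^{n-1+h}\binom{n-1+h}{i}P_\beta^{\,i}(1-P_\beta)^{n-1+h-i}.$$

This follows directly from Definition 1. It is the value that the analysis of [1] gives when all $h$ additional nodes are complete. In contrast, a scheme that needs every repairing storage node succeeds with probability at most $P_\beta^h$.

For illustration, take $n=10$, $k=5$, nine required messages and $P_\beta=0.99$. Without a spare, a required message is missing with probability $0.086$. A spare of size $4\alpha/11$ lowers this probability to $0.0043$.

## V. Conclusions

We determined how small a repairing storage node can be when it must replace any lost helper, for linear exact repair at the MSR point with $d\ge k$. It need be no larger than a node that is always heard.

Our codes are obtained by an existence argument and may need large fields and many packets. For nonlinear codes with $d>k\ge5$ and $h\le k-2$, we have bounds but not the exact minimum. We have not treated repairs that involve fewer than $k$ complete nodes.

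## Appendix: Proof of Proposition 2

The proof of Proposition 1 suggests combining $a$ copies of mode $m$ with $b$ copies of mode $m+1$. When a complete helper replaces a repairing storage node, the messages of this base code become dependent. Cancelling them exposes the piggybacks, which must reveal exactly the missing message.

The dimensions agree in total, but not for each mode separately. We therefore couple the two modes. We then verify the hypothesis of the blow-up theorem for every erasure pattern.

### A. The coupling parameter

In **Case I**, $a<b$, we put $e=0$. In **Case II**, $a\ge b$, we put

$$e=\max\{0,\lceil\eta\rceil\},\qquad \eta=h-\binom{k-1}{m+1}\Big/\binom{d-1}{m}.$$

**Lemma 1.** *In Case II, $e\le h$, $\ (h-e)\binom{d-1}{m}\le\binom{k-1}{m+1}$, and $eb\le a$.*

*Proof.* The first two claims are immediate, and so is the third if $e\le1$. Suppose $\eta>1$. If $m=0$, then $b=1$ and $e=\eta=a$.

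Let $m\ge1$, and write $D=\binom{d-1}{m}$ and $y=\binom{k-1}{m}\le D$. Vandermonde's identity and $\binom ri\le r^i$ give $D\le B_{m+1}$, so $a\ge\eta D$. From $\eta>1$ we obtain

$$hD>\binom{k-1}{m+1}+y=\frac{ky}{m+1}.$$

Also $B_m\ge\binom{k-1}{m-1}\ge my/k$. Thus $hB_m\ge y^2/(2D)$, and $b\le y-y^2/(2D)\le D/2$. Since $e\le2\eta$, we get $eb\le\eta D\le a$. ∎

Multiplying $a$ and $b$ by a common factor preserves (6), (7) and Lemma 1. From now on, both are multiples of $h$.

### B. Blocks and compatible maps

Let $\mathbb F$ be the algebraic closure of a finite prime field, and choose distinct $x_1,\dots,x_n\in\mathbb F$. Write $w(x)=(1,x,x^2,\dots)$ and $w_i=w(x_i)$, with the length given by the context.

Write $\mathbb F^{c+e}=\mathbb F^c\oplus N$, where $N$ consists of the last $e$ coordinates. Let $R^{c,e}$ be the exterior algebra of this space modulo all products of two vectors of $N$. Its part of degree $j$ is

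$$R^{c,e}_j=\Lambda^j\mathbb F^c\oplus(N\otimes\Lambda^{j-1}\mathbb F^c).$$

We call this space a *block*, and we call $w_fR^{c,e}_{j-1}$ its *$f$-part*. The same definitions apply with $0$ in place of $e$.

A linear map between sums of blocks is *compatible* if it maps $f$-parts into $f$-parts for every $f\in[n]$. We use four kinds of compatible maps.

1. Multiplication by a vector of $\mathbb F^c$.
2. Reduction modulo $N$, from $R_j^{c,e}$ to $R_j^{c,0}$, and multiplication by $\nu\in N$, from $R_j^{c,0}$ to $R_{j+1}^{c,e}$.
3. The algebra map $\pi_t:R^{c+1,e}\to R^{c,e}$ induced by $(z_0,z_1,\dots)\mapsto(z_1-tz_0,\,z_2-tz_1,\dots)$. It sends $w(x)$ to $(x-t)w(x)$ and restricts to a bijection $\tau_t$ of $N$. It is onto, and its kernel is generated by $w(t)$.
4. The map $\sigma_i:R_j^{d,e}\to R_{j+1}^{d+1,e}$ given by $\sigma_i(y)=w_i\tilde y$, where $\pi_{x_i}\tilde y=y$. It is well defined because $w_i^2=0$.

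The *whole* image of $\sigma_i$ lies in the $i$-part. For $f\ne i$, compatibility follows from

$$\sigma_i(w_fy)=\frac{w_iw_f\tilde y}{x_f-x_i}. \tag{8}$$

### C. The base code

Let $U=\mathbb F^d$. In $R^{d,e}$, write $w_i=u_i+\nu_i$ with $u_i\in U$ and $\nu_i\in N$. The next lemma puts the moulin construction [7] in the form we need.

**Lemma 2.** *There is a graded free $\Lambda U$-module $L$ with $\dim L_j=A_j$ and $\dim uL_{j-1}=B_j$ for $0\ne u\in U$, with the following property. For every $k$-dimensional $W\subseteq U$, there are linear maps $\Delta:L_{j+1}\to U\otimes L_j$ that are onto modulo $W\otimes L_j$ and satisfy*

$$\Delta(uy)=u\otimes y-u\Delta y,\qquad \Delta L_0=0. \tag{9}$$

*Here $u$ acts on the second factor of $\Delta y$.*

*Proof.* Choose a basis $v_1,\dots,v_d$ of $U$ whose last $k$ vectors span $W$. Let $T$ have as its basis the words over $[r]$, graded by length. For $l\le r$, let $\delta_l$ delete an initial letter $l$ and send all other words to zero. Then $(\delta_1,\dots,\delta_r):T_{j+1}\to T_j^r$ is bijective. Hence the relations

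$$\delta_lv_{l'}+v_{l'}\delta_l=\mathbf 1_{l=l'} \tag{10}$$

define operators $v_1,\dots,v_r$ of degree one on $T$ recursively. For any linear combination $v$ of them, $v^2$ commutes with every $\delta_l$. So $v^2=0$, by induction on the degree.

Put $L=\Lambda W\otimes T$, so that $\dim L_j=A_j$. For $l>r$, let $v_l$ and $\delta_l$ act on $\Lambda W$ by multiplication and contraction. For $l\le r$, let them act on the second factor of $\omega\otimes y$ with the sign $(-1)^{\deg\omega}$. Then $L$ is a $\Lambda U$-module and (10) holds for all indices. The map $\Delta=\sum_l v_l\otimes\delta_l$ has the required properties.

By (10), $\delta_l$ acts on $L/(v_1,\dots,v_{l-1})L$, and there the kernel of $v_l$ equals its image. Each successive quotient therefore divides the dimension series by $1+x$. The surjection $\Lambda U\otimes(L/UL)\to L$ obtained by lifting generators is thus bijective. So $L$ is free, which also gives $\dim uL_{j-1}=B_j$. A graded free module is determined by its dimensions, so one module serves for every $W$. ∎

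Put $\tilde L=R^{d,e}\otimes_{\Lambda U}L=L\oplus(N\otimes L)$. Extend any solution $\Delta$ of (9) by $\Delta(\nu y)=-\nu\Delta y$ for $\nu\in N$. On both $L$ and $\tilde L$ we then have

$$\Delta(w_fy)=u_f\otimes y-w_f\Delta y. \tag{11}$$

### D. The code

Define

$$V=\tilde L_{m+1}^{\,\oplus b}\oplus L_m^{\oplus(a-eb)}.$$

We call these summands the *upper* and *lower copies*. Let $V^+$ and $V^-$ be the same sum with all degrees raised or lowered by one, and put $S_f=w_fV^-$.

By freeness, an upper copy is a sum of blocks $R_j^{d,e}$ with $j\le m+1$. A lower copy is a sum of blocks $R_j^{d,0}$ with $j\le m$. Each copy has exactly one block of the largest degree, generated by $L_0$, which we call its *first block*.

The repairing storage nodes use the space

$$Z=\begin{cases}(R_{m+2}^{k+1,0})^{\oplus a}\oplus(R_{m+2}^{k,0})^{\oplus(b-a)}&\text{in Case I},\\[2pt] (R_{m+2}^{k,e})^{\oplus b}\oplus(R_{m+1}^{k,0})^{\oplus(a-eb)}&\text{in Case II}.\end{cases}$$

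Let $Z_f$ be its $f$-part. Divide the blocks of each kind equally among the $h$ nodes. With $\beta=aB_m+bB_{m+1}$, equations (6) and (7) give

$$\dim S_f=\beta,\qquad \dim V=s\beta=\alpha,\qquad \dim Z_f=h\beta,\qquad \dim Z=h\rho\beta .$$

A *piggyback* is a family of linear maps $G_1,\dots,G_n:V\to Z$ and $Q:V^+\to Z$ such that, for every $f$,

$$G_iS_f\subseteq Z_f\quad(i\ne f),\qquad G_fy-Q(w_fy)\in Z_f\quad(y\in V). \tag{12}$$

Piggybacks form a vector space. We use two types.

*Type 1.* One map $G_i$ is $\sigma_i$, preceded and followed by compatible maps. The other maps, including $Q$, are zero. Conditions (12) hold by Section B.

*Type 2.* Choose an upper copy, a functional $\chi$ on $N$, and a compatible map $\pi:R_{m+1}^{d,0}\to Z$. On the first block of this copy, and on the corresponding block of $V^+$, put

$$G_i(y+\nu y')=\chi(\nu_i)\,\pi y,\qquad Q(y+\nu y')=\chi(\nu)\,\pi y',$$

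where $y,y'\in\Lambda U$ have the appropriate degrees. Set the maps to zero elsewhere. Each $G_i$ is compatible. The second condition in (12) follows from $w_f(y+\nu y')=u_fy+\nu_fy-\nu u_fy'$.

Now fix a solution $\Delta$ of (9) and a piggyback. A *file* is a linear functional $\phi$ on $\Omega=(U\otimes V)\oplus Z$ that vanishes on $(\Delta+Q)V^+$. It is stored as follows.

- Complete node $i$ stores the functional $y\mapsto\phi(u_i\otimes y+G_iy)$ on $V$. When node $f$ fails, it sends the restriction to $S_f$.
- A repairing storage node stores $\phi$ on its blocks of $Z$. When node $f$ fails, it sends the restriction to their $f$-parts.

The node and message sizes are as required. By (1), $\dim V^+=r\alpha+\dim Z$. The space of files therefore has dimension at least $d\alpha-r\alpha=k\alpha$.

### E. Reconstruction

A set $K$ of $k$ complete nodes determines the file if

$$(\Delta+Q)V^++\sum_{i\in K}\{u_i\otimes y+G_iy:y\in V\}=\Omega. \tag{13}$$

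**Lemma 3.** *For each $K$, some choice of $\Delta$ and of a piggyback satisfies (13).*

*Proof.* Take $\Delta$ from Lemma 2 with $W=\langle u_i:i\in K\rangle$, and take $Q=0$. The left side of (13) then projects onto $U\otimes V$. It remains to make it contain $Z$.

On the first block of each copy, put $G_i=\lambda_i\pi\sigma_i$, and put $G_i=0$ on the other blocks. The scalars $\lambda_i$, and a compatible map $\pi$ for each copy, are chosen below. For $I=\{i_1<i_2<\cdots\}\subseteq K$, write $w_I=w_{i_1}w_{i_2}\cdots$. By (11),

$$\Delta w_I=\sum_l(-1)^{l-1}u_{i_l}\otimes w_{I\setminus i_l},$$

and the same formula holds with a factor $\nu\in N$ on the right. Using (8), we see that the left side of (13) contains

$$\pi\Big(w_I\sum_{i\in I}\lambda_i\mu_{I,i}\Big)\quad\text{and}\quad\pi\Big(w_I\sum_{i\in I}\lambda_i\mu_{I,i}\,\tau_{x_i}^{-1}\nu\Big),\qquad \mu_{I,i}=\prod_{i'\in I\setminus i}(x_{i'}-x_i)^{-1},$$

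whenever $w_I$, respectively $w_I\nu$, lies in $V^+$. The first sum is nonzero and the second is an invertible function of $\nu$ when $\lambda$ is a unit vector supported in $I$. For generic $\lambda$ this therefore holds for all $I$. We obtain all the vectors $\pi(w_I)$ and $\pi(w_I\nu)$.

In Case II, match the copies with the blocks of $Z$ of the corresponding kind. Let $\pi$ be a composition of maps $\pi_t$ with $t\notin\{x_1,\dots,x_n\}$. The vectors obtained span these blocks, because the $w_i$ with $i\in K$ span $\mathbb F^{k+e}$ together with $N$.

In Case I, match the $b$ upper copies with the $b$ blocks of $Z$ in the same way. This gives every $w_I$ with $|I|=m+2$. Also match the $a$ lower copies with the $a$ blocks $R_{m+2}^{k+1,0}$. For these copies, follow the maps $\pi_t$ by multiplication with a vector $v\in\mathbb F^{k+1}$ outside $\langle w_i:i\in K\rangle$. This gives the remaining basis vectors $vw_I$. ∎

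### F. Expanding families

Fix the failed node $f$. Put $X_j^c=w_f\Lambda^{j-1}\mathbb F^c$, which has dimension $\binom{c-1}{j-1}$.

Reduction modulo $N$ maps the $f$-part of $R_j^{c,e}$ onto $X_j^c$, with kernel $N\otimes X_{j-1}^c$. We call these two spaces its *outer* and *inner layers*. A subspace of the $f$-part has an image in the outer layer and an intersection with the inner layer, and their dimensions add up to its own.

The *density* of a subspace $Y\subseteq X$ is $\dim Y/\dim X$. A family $\mathcal B$ of maps is *expanding* if the density of $\mathcal B(Y)$ is always at least that of $Y$. Compositions of expanding families are expanding. The next lemma is a linear version of the local LYM inequality.

**Lemma 4.** *Let $O$ be a nonzero finite-dimensional space. The following families are expanding whenever their source and target are nonzero. Each map may also act on $O$ by an arbitrary automorphism.*

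*(i) Multiplication by vectors, from $O\otimes X_j^c$ to $O\otimes X_{j+1}^c$.*

*(ii) The maps $\pi_t$, from $O\otimes X_j^{c+1}$ to $O\otimes X_j^c$.*

*(iii) The maps $\xi\otimes y\mapsto\xi_i\sigma_iy$ for $i\in H$, from $C\otimes O\otimes X_j^d$ to $O\otimes X_{j+1}^{d+1}$. Here $H\subseteq[n]\setminus\{f\}$, $|H|\ge d$, and $C\subseteq\mathbb F^H$ is an MDS code.*

*Proof.* Extend $w_f$ to a basis $w_f,v_1,v_2,\dots$. In $O\otimes X_j^c$, let $T_l$ be spanned by the basis monomials that contain $v_l$. Each monomial lies in $j-1$ of these spaces. A subspace $Y$ has $\dim Y$ leading monomials. Those of $Y\cap T_l$ are among them and lie in $T_l$. Hence

$$\sum_l\dim(Y\cap T_l)\le(j-1)\dim Y. \tag{14}$$

In each case, let $Y'$ be the span of the images of $Y$.

(i) Multiplication by $v_l$ has kernel $T_l$, and its image lies in the space $T_l$ of the target. Applying (14) to both $Y$ and $Y'$ gives $j\dim Y'\ge(c-j)\dim Y$.

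(ii) Take $v_l=w(t_l)$ for $c$ distinct points $t_l\ne x_f$. The kernel of $\pi_{t_l}$ is $T_l$. By (14), one image has dimension at least $\frac{c-j+1}{c}\dim Y$.

(iii) Let $Y_i$ be the image of $Y$ under $\xi\otimes y\mapsto\xi_iy$. Any $\dim C$ coordinates determine a codeword, so the mean of $\dim Y_i$ is at least $\dim Y/\dim C$. Take the $d$ indices with the largest $\dim Y_i$. Their vectors $w_i$ extend $w_f$ to a basis of $\mathbb F^{d+1}$, and $\sigma_i$ embeds $Y_i$ in $Y'\cap T_i$. By (14), $j\dim Y'\ge d\dim Y/\dim C$.

In each case, the factor obtained is the ratio of the target dimension to the source dimension. ∎

### G. Repair

Suppose the messages of $g$ repairing storage nodes are missing, where $0\le g\le h$. Suppose the other $h-g$ arrive, together with those of a set $H$ of $d+g$ complete nodes. By (11),

$$u_f\otimes y+G_fy=(\Delta+Q)(w_fy)+w_f\Delta y+\big(G_fy-Q(w_fy)\big).$$

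By (12), it is therefore enough for the new node to learn $\phi$ on $(U\otimes S_f)\oplus Z_f$.

The received messages give $\phi$ on a subspace of this space. That subspace projects onto $U\otimes S_f$, because $|H|\ge d$. Let

$$C=\Big\{\xi\in\mathbb F^H:\sum_i\xi_iu_i=0\Big\},$$

which is an MDS code of dimension $g$. Let $Z_f^{\rm miss}$ be the part of $Z_f$ that belongs to the missing nodes. Repair succeeds if the map

$$\Phi:C\otimes S_f\to Z_f^{\rm miss},\qquad \xi\otimes y\mapsto\text{the component of }\sum_{i\in H}\xi_iG_iy\text{ in }Z_f^{\rm miss}, \tag{15}$$

is invertible. Both spaces have dimension $g\beta$, and there is nothing to prove for $g=0$. For $g\ge1$, let $\mathcal B$ be the linear space of maps $\Phi$ that arise from piggybacks.

**Lemma 5.** *Every subspace $Y\subseteq C\otimes S_f$ satisfies $\dim\mathcal B(Y)\ge\dim Y$.*

*Proof.* We use only piggybacks that read one block of $V$ and write into one block of $Z$. We may therefore replace $Y$ by the direct sum of its projections to the blocks, and estimate the image in each target block separately. Pieces of dimension zero are ignored.

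A source block can be sent to a target block of larger degree, with the same second superscript, by the following *standard route*. First multiply by vectors until the degree is one below that of the target. Then apply $\sigma_i$ for some $i\in H$. Finally apply maps $\pi_t$ until the target is reached. These are piggybacks of type 1. By Lemma 4, the resulting maps $\Phi$ are expanding on the outer layers and on the inner layers. On the inner layers they act on $N$ by automorphisms, as Lemma 4 allows.

*Case I.* The standard route joins every source block to every target block. If $\theta$ is the largest density of $Y$ in a source block, then $\dim\mathcal B(Y)\ge\theta g\beta\ge\dim Y$.

*Case II.* Let $C'=\{\xi\in C:\sum_i\xi_i\nu_i=0\}$. It is defined by $d+e$ Vandermonde checks, so it is an MDS code of dimension $(g-e)^+$. In the first block of each upper copy, split the outer layer $C\otimes X_{m+1}^d$ into the subspace $C'\otimes X_{m+1}^d$ and the quotient $(C/C')\otimes X_{m+1}^d$. Group the pieces as follows.

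| class | source pieces | total dimension | target pieces | total dimension |
|---|---|---|---|---|
| 1 | the spaces $C'\otimes X_{m+1}^d$ | $(g-e)^+b\binom{d-1}{m}$ | outer layers of the $R_{m+2}^{k,e}$ | $\frac gh\,b\binom{k-1}{m+1}$ |
| 2 | inner layers of upper copies | $g\,eb\,B_m$ | inner layers of the $R_{m+2}^{k,e}$ | $\frac gh\,eb\binom{k-1}{m}$ |
| 3 | blocks of lower copies | $g(a-eb)B_m$ | the blocks $R_{m+1}^{k,0}$ | $\frac gh(a-eb)\binom{k-1}{m}$ |

In every row, the source dimension is at most the target dimension. For class 1 this follows from Lemma 1 and $(g-e)^+/g\le(h-e)/h$. For classes 2 and 3 it follows from $\varphi_m\le1/h$. By the standard route, a source piece of density $\theta$ forces density at least $\theta$ in every target piece of its class. For class 1 this uses Lemma 4(iii) with the code $C'$.

The remaining source pieces form class 0. We show that each of them forces its density in *every* target piece. There are two kinds.

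*The outer layer of a block of an upper copy other than the first.* The standard route reaches class 1. The block has degree at most $m$, so we may also reduce modulo $N$ and take the standard route to $R_{m+1}^{k,0}$. This reaches class 3. Multiplying afterwards by the vectors of $N$ reaches class 2.

*A quotient $(C/C')\otimes X_{m+1}^d$.* Let $\theta''$ be its density. The functionals $\xi\mapsto\chi(\sum_i\xi_i\nu_i)$ are all the functionals on $C/C'$. One of them therefore produces a subspace of $X_{m+1}^d$ of density at least $\theta''$. Piggybacks of type 2 and Lemma 4(ii) carry this density to class 3 and, after multiplication by $N$, to class 2.

To reach class 1 from such a quotient, let $\bar\theta$ be the density in the whole outer layer $C\otimes X_{m+1}^d$. The standard route gives density at least $\bar\theta$ in class 1, which suffices if $\theta''\le\bar\theta$. Otherwise, we count both the subspace and the quotient as having density $\bar\theta$. This leaves their total dimension unchanged, and the claims for both pieces hold with these values.

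Let $\theta_p$ be the largest density counted in a source piece of class $p$, or zero if there is none. Let $D_p\le D_p'$ be the source and target dimensions in row $p$. The source has dimension $g\beta=D_1'+D_2'+D_3'$, so

$$\dim Y\le\theta_0\,g\beta+\sum_{p=1}^3(\theta_p-\theta_0)^+D_p\le\sum_{p=1}^3\max\{\theta_0,\theta_p\}\,D_p'\le\dim\mathcal B(Y).\qquad∎$$

### H. Completion of the proof

Put $z=h\beta$, which is at least $g\beta$ for every pattern. Multiply $a$ and $b$ by $z$. This tensors $V$, $V^\pm$ and $Z$ with $\mathbb F^z$. A piggyback tensored with any $z\times z$ matrix is again a piggyback. By Lemma 5 and the blow-up theorem, for each failed node and each set of $d+h$ helpers, some piggyback makes (15) invertible. Lemma 3 applies equally to the new values of $a$ and $b$.

The solutions of (9) in degrees up to $m+2$, together with the piggybacks, form a finite-dimensional affine space over $\mathbb F$. Condition (13) for a given $K$, and the invertibility of (15) for a given pattern, each hold on a nonempty Zariski-open subset of it. There are finitely many such conditions, so one point satisfies all of them.

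At that point, any $k$ complete nodes determine the file, so its size is exactly $k\alpha$. Any $d+h$ messages repair any complete node, and $\alpha'=\rho\beta$. The finitely many coefficients lie in a finite subfield of $\mathbb F$, over which all ranks are the same. The number of packets depends only on $k$, $d$ and $h$. ∎
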